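# Tuning-Free Conditional Gradient Methods That Match Tuned Rates in Stochastic Composite Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present TFCG (Tuning-Free Conditional Gradient), a projection-free method for stochastic composite nonconvex minimization. It uses no problem constant, no norm, and no value of the differentiable part of the objective. For any budgets of gradient and linear minimization calls, its expected Frank–Wolfe gap is within an *absolute constant* of the optimally tuned bound for mini-batch or SPIDER Frank–Wolfe. The guarantee needs only integrable noise and a continuous gradient. Under the usual assumptions, with smoothness $L$, variance $\sigma^2$, diameter $D$ and initial gap $\Delta$, accuracy $\epsilon\le\min\{\Delta,LD^2\}$ takes $O(L\Delta D^2\epsilon^{-2})$ linear minimizations. The gradient count is of the same order plus the smallest of $L\Delta\sigma^2D^4\epsilon^{-4}$, $\sigma^2D^2\epsilon^{-2}+\bar L\Delta\sigma D^3\epsilon^{-3}$ and $N+\sqrt N\bar L\Delta D^2\epsilon^{-2}$. Here $\bar L$ is the mean-square Lipschitz constant of the noise and $N$ is the number of components. Compared with the ALFCG theorems of Yuan (2026), this removes the knowledge of $\sigma$, all logarithms, the boundedness assumptions, and a hidden factor exponential in $\sqrt N$. The same method adapts to unknown Hölder and tail exponents.

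## 1 Introduction

We consider the problem
$$
\min_{x\in\mathcal X}\ F(x):=f(x)+h(x).\tag{1}
$$
Here $\mathcal X\subset\mathbb R^d$ is compact and convex, $h$ is proper, closed and convex, and $f$ is differentiable but need not be convex. In the *expectation setting*, $f(x)=\mathbb E_\xi f(x;\xi)$. In the *finite-sum setting*, $\xi$ is uniform on $\{1,\dots,N\}$, so $N$ gradient calls give an exact gradient. The set $\mathcal X$ is accessed through a linear minimization oracle (LMO).

**Motivation.** Stochastic Frank–Wolfe methods reach their best bounds when the step size, batch size and epoch length are computed from constants that are rarely known. Yuan (2026) proposed ALFCG, which does not need the smoothness constant. Its stated complexities are $O(N+\sqrt N\epsilon^{-2})$ for finite sums, $\tilde O(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ for smooth $f$, and $\tilde O(\sigma\epsilon^{-3}+\epsilon^{-2})$ for smooth sample functions. Four limitations remain.

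1. The two expectation bounds set a parameter proportional to $\sigma^2$, and they contain logarithms.
2. They assume bounds on $\nabla f$ and $\partial h$. The $\epsilon^{-3}$ bound also assumes that the error of the algorithm's own estimator is uniformly bounded in mean square.
3. The constants depend on $L$ and $D$ through high powers. The finite-sum constant contains $(1+\rho D)^{\sqrt N}$, where $\rho$ is an input.
4. Every iteration calls the LMO, so the LMO bounds are also of order $\epsilon^{-4}$ and $\epsilon^{-3}$.

**Contributions.** We remove all four with a different algorithm.

**(a) An oracle inequality with an absolute constant.** Theorem 9 bounds the expected gap of TFCG by a constant times the best tuned bound. The constant does not depend on the dimension, the geometry, the noise distribution or the budgets. To our knowledge this is the first such result for a stochastic nonconvex projection-free method.

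**(b) Tuned dependence on every parameter.** Theorem 11 and Corollary 12 give the bounds in the abstract, and their extensions to Hölder gradients and heavy tails. One algorithm attains all of them without being told which assumptions hold.

**(c) The remaining input is necessary.** Besides a starting point, TFCG takes the ratio of its two budgets. Proposition 14 shows that a conditional gradient method with no such input cannot have dimension-free bounds in which the LMO count is independent of the noise.

**Organization.** Section 2 discusses earlier work, and Section 3 states the assumptions. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**Deterministic Frank–Wolfe Algorithms.** The method of Frank and Wolfe (1956) needs $O(\epsilon^{-2})$ iterations on smooth nonconvex problems (Lacoste-Julien, 2016). The smoothness constant can be replaced by backtracking (Ito et al., 2023) or by auto-conditioning (Giang-Tran et al., 2026).

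**Finite-Sum Optimization.** Yurtsever et al. (2019) combined Frank–Wolfe with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) and obtained the $\sqrt N\epsilon^{-2}$ rate with tuned parameters. Without constraints, Marumo and Takeda (2026) give a parameter-free method with this rate. Its tuned version has the optimal dependence on the problem constants.

**Expectation Minimization.** Tuned conditional gradient methods use $O(\epsilon^{-4})$ gradients (Reddi et al., 2016), or $O(\epsilon^{-3})$ with variance reduction (Yurtsever et al., 2019; Zhang et al., 2020). Buzaglo and Kornowski (2026) prove that zero-respecting methods need $\Omega(L\Delta G^2D^4\epsilon^{-4})$ gradients, where $G^2$ bounds their second moment. For unconstrained lower bounds, see Arjevani et al. (2023) and, under heavy tails, Fradin et al. (2025). Peng (2026) extends the ALFCG step rule to Markovian samples.

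**Tuning-Free Methods.** The sharpest earlier results concern unconstrained problems. STORM+ (Levy et al., 2021) and the methods of Jiang et al. (2026) attain the right exponents of $\epsilon$ without problem constants. Grid search matches tuned SGD up to logarithms (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026).

The closest work is Jiang (2026). Given $\Delta$, his method attains the tuned unconstrained complexity with unknown smoothness, noise level and tail exponents. Without $\Delta$ it loses a factor of about $|\log\Delta|$, and he shows that such a loss can be unavoidable on $\mathbb R^d$. We treat constraints, a composite term, an LMO budget, finite sums and arbitrary moduli of continuity, and we do not need $\Delta$. This is consistent with his lower bound, because a compact set fixes a largest step and our bounds contain $\Delta+\epsilon$ in place of $\Delta$.

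**Borrowed Techniques.** Our outermost loop sets the target of a stage from the estimated stationarity of the retained point, as in Jiang (2026). Other ingredients with earlier sources are:

- estimating function differences from gradients on a segment (Cutkosky et al., 2023);
- subdividing a step in a recursive estimator (Arjevani et al., 2020);
- accepting or rejecting steps by noisy tests (Cartis and Scheinberg, 2018; Paquette and Scheinberg, 2020);
- validating candidates on fresh samples (Ghadimi and Lan, 2013), here with the classical median trick;
- the SVRG control variate (Johnson and Zhang, 2013).

The new part is the nested search of Section 4.2. It explores a two-dimensional grid of step and batch sizes at the cost of a constant number of runs. Appendix A compares the resulting bounds.

## 3 Assumptions and Preliminaries

• **Assumptions.** Write $\zeta(x;\xi):=\nabla f(x;\xi)-\nabla f(x)$ for the noise. Let $\|\cdot\|$ be the Euclidean norm and $D$ the diameter of $\mathcal X$. All oracles are measurable.

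**Assumption 1 (Both Settings).** The function $f$ is continuously differentiable near $\mathcal X$. For each $x\in\mathcal X$, the noise $\zeta(x;\xi)$ is integrable with mean zero. A point $x_0\in\mathcal X\cap\operatorname{dom}h$ is given, and $\Delta$ denotes any upper bound on $F(x_0)-\min_{\mathcal X}F$.

The oracle inequality needs nothing more. The next assumption is used only to derive explicit rates.

**Assumption 2 (Explicit Constants).** There are $\nu\in(0,1]$, $p,q\in(1,2]$, $L\in[0,\infty)$ and $\sigma,\bar L\in[0,\infty]$ such that, for all $x,y\in\mathcal X$,
$$
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu,\qquad
\mathbb E\|\zeta(x;\xi)\|^p\le\sigma^p,\qquad
\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^q\le\bar L^q\|x-y\|^q .
$$

An infinite constant makes its condition void. If every $f(\cdot;\xi)$ is $L$-smooth, we may take $\nu=1$, $q=2$ and $\bar L=L$. In the expectation setting we put $N=\infty$.

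• **Linear Minimization Oracle.** The call $\mathrm{LMO}(g)$ returns a minimizer of $\langle g,v\rangle+h(v)$ over $v\in\mathcal X$. As in Yuan (2026), values of $h$ are available and values of $f$ are not.

• **Stationarity Measure.** Put
$$
\mathcal G(x;g):=\max_{v\in\mathcal X}\{\langle g,x-v\rangle+h(x)-h(v)\}\ \ge 0 .
$$
The Frank–Wolfe gap is $\mathcal G(x):=\mathcal G(x;\nabla f(x))$. We measure gradients in the seminorm $|g|_{\mathcal X}:=\max_{u,v\in\mathcal X}\langle g,u-v\rangle$. It satisfies $|g|_{\mathcal X}\le D\|g\|$ and
$$
|\mathcal G(x;g)-\mathcal G(x)|\le|g-\nabla f(x)|_{\mathcal X}.\tag{2}
$$

• **Moduli.** Call $x,y\in\mathcal X$ *$r$-close* if $y-x\in r(\mathcal X-\mathcal X)$. In that case $|\langle g,y-x\rangle|\le r|g|_{\mathcal X}$. Any two points of $\mathcal X$ are $1$-close. With independent samples $\xi_k$, define
$$
\begin{aligned}
\omega(r)&:=\sup\{|\nabla f(y)-\nabla f(x)|_{\mathcal X}: x,y\text{ are $r$-close}\},\\
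\phi(B)&:=\sup_{w_1,\dots,w_B\in\mathcal X}\mathbb E\Big|\frac1B\sum_{k=1}^B\zeta(w_k;\xi_k)\Big|_{\mathcal X},\\
\psi(B,r)&:=\sup\ \mathbb E\Big|\sum_{k=1}^B\big[\zeta(w_k';\xi_k)-\zeta(w_k;\xi_k)\big]\Big|_{\mathcal X}.
\end{aligned}
$$
The last supremum is over random $r$-close pairs $(w_k,w_k')$, each chosen before $\xi_k$ is drawn. The three moduli are affine invariant and appear only in the analysis.

## 4 The Proposed Algorithm

TFCG has three options: MB (mini-batch), VR (variance-reduced) and FS (finite-sum). Option MB evaluates each sample at only one point.

The input $b\in\{1,4,16,\dots\}$ is the price of an LMO call, measured in gradient calls. The *work* of a computation is its number of gradient calls plus $b$ times its number of LMO calls. Budgets of $n$ gradients and $m$ linear minimizations correspond to $b=n/m$.

Let $B_0:=b$ in MB and VR. In FS, let $B_0$ be the least power of four that is at least $\max\{b,N\}$. We fix $A:=2^{14}$. Every call below uses fresh randomness.

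### 4.1 Gradient Estimation Mechanisms

In MB and VR, let $\hat g_B(x)$ be the average of $B$ stochastic gradients at $x$. In FS, let it be $\nabla f(x)$. The *tracker* along a path $w_0,w_1,\dots$ is
$$
u_0=\hat g_B(w_0),\qquad u_k=u_{k-1}+\nabla f(w_k;\xi_k)-\nabla f(w_{k-1};\xi_k).\tag{3}
$$
In FS we instead set $u_k=\nabla f(w_k)$ whenever $N$ divides $k$.

**Epoch$(x,B,K)$.** Here $B$ and $K$ are powers of four with $B_0\le B\le K$. Put $s=B$ in MB, and $s=b$ otherwise. Starting from $w_0=x$, for $t=0,\dots,B/s-1$ compute
$$
v_t=\mathrm{LMO}(u_{ts}),\qquad w_{ts+i}=w_{ts}+\tfrac iK(v_t-w_{ts})\quad(1\le i\le s).
$$
The tracker is advanced only as far as needed. Return the endpoint $y=w_B$ and a *witness* $z$ drawn uniformly from $w_0,w_s,\dots,w_{B-s}$.

An epoch consists of Frank–Wolfe steps of size $s/K$. We call the sum of these step sizes, $B/K$, its *length*. Thus $K$ is the order of the work spent per unit of length.

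**Test$(x,y,M)$.** Put $w_k=x+\frac kM(y-x)$ for $0\le k<M$. Let $g_k=\nabla f(w_k;\xi_k)$ in MB and VR, and let $g_k$ be the tracker along this path in FS. Return the following estimate of $F(x)-F(y)$:
$$
h(x)-h(y)+\frac1M\sum_{k=0}^{M-1}\langle g_k,x-y\rangle .
$$

**Gap$(x,B)$.** Return $\mathcal G(x;\hat g_B(x))$. This takes one LMO call.

### 4.2 Adaptive Choice of Step and Batch Sizes

A *move* is a randomized map from a point $x$ to an endpoint $y$ and a witness $z$. The first routine repeats a move while it makes progress.

**Trial.** The inputs are a point $x$, a move, a threshold, a test size $M$ and a cap. Repeat the following steps.

1. Apply the move to $x$, obtaining $(y,z)$.
2. If $\mathrm{Test}(x,y,M)$ is at least the threshold, *accept* and set $x\leftarrow y$. Otherwise *reject*.
3. Stop if the number of acceptances equals the cap.
4. Stop if rejections outnumber acceptances. The trial is then *dismissed*, and its *nominee* is the witness of a uniformly random rejected move.

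At all times,
$$
\#\text{moves}\le2\cdot\#\text{acceptances}+1.\tag{4}
$$

**Select$(\{z_j\},M,a)$.** The candidates are indexed by a finite set of integers $j\ge0$. For each, take the median of $2j+1$ calls to $\mathrm{Gap}(z_j,M4^{-j})$. Return the candidate of smallest index whose median is at most $2a$. If there is none, return $x_0$.

The next routine fixes $K$ and tries to cover a total length $S\in\mathbb N$, with $F$ decreasing at a rate of order $\theta$ per unit length. It shrinks the epochs after each dismissal.

**Sweep$(x,K,S,\theta)$.** Set $\ell=S$. For rounds $i=0,1,\dots$, while $\ell>0$ and $B:=K4^{-i}\ge B_0$, do the following.

1. Run a trial from $x$ with move $\mathrm{Epoch}(\cdot,B,K)$, threshold $3\theta4^{-i}$, test size $B$ and cap $\ell4^i$. The cap is an integer.
2. Replace $x$ by the final point of the trial, and subtract $4^{-i}$ from $\ell$ for each acceptance.
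3. If the trial was dismissed, call its nominee $z_i$.

Return the endpoint $x$ and the witness $\mathrm{Select}(\{z_i\},K,A\theta)$.

A sweep is itself a move, so the same device can search over $K$.

**Search$(n,\theta)$.** For levels $j=\log_4(n/B_0),\dots,1,0$, in this order, do the following.

1. Put $K=n4^{-j}$ and $S=2^j$.
2. Run a trial from $x_0$ with move $\mathrm{Sweep}(\cdot,K,S,\theta)$, threshold $\theta S$, test size $SK=n/S$ and no cap.
3. If the trial is dismissed, call its nominee $z_j$.

Each sweep at level $j$ is *charged* $n2^{-j}$. Abandon the current trial and all later levels as soon as the next sweep would raise the total charge above $3n$. In every case, return $\mathrm{Select}(\{z_j\},n,3A\theta)$.

> **Algorithm 1: TFCG.** Input: $x_0$, the price $b$, and an option.
>
> Let $\bar x_{B_0}$ be the witness of $\mathrm{Epoch}(x_0,B_0,B_0)$. For stages $n=4B_0,16B_0,\dots$:
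>
> **S1)** Compute $\hat\gamma=\mathrm{Gap}(\bar x_{n/4},n)$.
>
> **S2)** If $\hat\gamma>0$, put $z=\mathrm{Search}(n,\hat\gamma/(144A))$. Otherwise put $z=\bar x_{n/4}$.
>
> **S3)** Let $\bar x_n$ be whichever of $\bar x_{n/4}$ and $z$ has the smaller fresh value of $\mathrm{Gap}(\cdot,n)$.

Every generated point is a convex combination of $x_0$ and LMO answers, so it lies in $\mathcal X\cap\operatorname{dom}h$.

### 4.3 Combining the Options

Let $\bar g(x)$ be the exact gradient if $N\le n$, and an average of $n$ stochastic gradients otherwise.

> **Algorithm 2: TFCG+.** Input: $x_0$ and powers of four $m\le n$. Put $b=n/m$.
>
> **S1)** Compute $\bar x_n$ with option MB, with option VR, and, if $N\le n$, with option FS.
>
> **S2)** Compute $g_0=\bar g(x_0)$. Compute $\bar x_n$ once more with option VR, using the *anchored* oracle $\nabla f(x;\xi)-\nabla f(x_0;\xi)+g_0$.
>
> **S3)** Among these points, return the point $\hat x$ with the smallest fresh value of $\mathcal G(x;\bar g(x))$.

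## 5 Oracle Complexity

**Notation.** Define the error of an epoch by
$$
\mathcal E(B,K):=\begin{cases}
\phi(B)+\omega(B/K)&\text{(MB)},\\
\phi(B)+\omega(b/K)+\psi(B,1/K)&\text{(VR)},\\
\omega(b/K)+\psi(N,1/K)&\text{(FS)}.
\end{cases}
$$
For a power of four $n\ge B_0$, our benchmark is
$$
R(n):=\min_{B_0\le B\le K\le n}\Big\{\frac{\Delta K}n+\mathcal E(B,K)\Big\},\tag{5}
$$
where $B$ and $K$ range over powers of four. Let $(B_*,K_*)$ be a minimizer. Statements about a subroutine hold conditionally on everything that precedes its call.

### 5.1 Initial Theoretical Analysis

We first record how the moduli scale.

**Lemma 3** (Proof in Appendix C.1). The moduli $\omega$ and $\psi$ are nondecreasing in each argument. For every integer $k\ge1$,
$$
\omega(kr)\le k\,\omega(r),\qquad\psi(B,kr)\le k\,\psi(B,r),\qquad\phi(kB)\le\phi(B)\le k\,\phi(kB).
$$
Moreover, $R(n/4)\le4R(n)$ for $n\ge4B_0$.

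The next lemma covers the three routines of Section 4.1.

**Lemma 4** (Descent and Estimation, Proof in Appendix C.2).

**(a)** Let $\tau=B/K$. The endpoint $y$ of $\mathrm{Epoch}(x,B,K)$ is $\tau$-close to $x$. The average $\bar{\mathcal G}$ of $\mathcal G(w_0),\mathcal G(w_s),\dots,\mathcal G(w_{B-s})$ satisfies
$$
\bar{\mathcal G}\le\frac{F(x)-F(y)}\tau+W,\qquad\text{where }W\ge0\text{ and }\mathbb EW\le\mathcal E(B,K).
$$

**(b)** If $x$ and $y$ are $\lambda$-close, the mean absolute error of $\mathrm{Test}(x,y,M)$ is at most $\lambda[\omega(\lambda/M)+\phi(M)]$. In FS, $\phi(M)$ is replaced by $\psi(N,\lambda/M)$.

**(c)** The mean absolute error of $\mathrm{Gap}(x,B)$ is at most $\phi(B)$, and it is zero in FS. In particular, it is at most $R(n)$ when $B$ is a multiple of $B_*$.

Part (a) explains the benchmark. After $n/B$ consecutive epochs from $x_0$, a uniformly chosen witness has expected gap at most $\Delta K/n+\mathcal E(B,K)$. This is the classical form of the bound for mini-batch and SPIDER Frank–Wolfe. The quantity $R(n)$ is its best value over runs of total length at least one whose epochs have length at most one.

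### 5.2 Analysis for TFCG

Call a move *bad* if it is rejected although its witness has a large gap. With the tuned parameters, bad moves are rare. A trial that uses them therefore either makes progress or nominates a nearly stationary point.

It remains to reach the tuned parameters cheaply. In a sweep, every batch tried before $B_*$ is larger than $B_*$, so its tests are accurate. In a search, the levels tried before $K_*$ may use very few samples. However, a test follows the chord between two endpoints, and the endpoints are $1$-close however long the sweep is. Using $S$ times fewer samples raises the test error by a factor of at most $S$, and the threshold is also $S$ times larger.

Put $\chi(\delta):=2\delta\ln\frac{e}{2\delta}$.

**Lemma 5** (Proof in Appendix D.1). Let $a>0$ and $0<\delta\le1/8$.

**(a)** Suppose that each move of a trial, given the past, is rejected and has a witness of gap above $a$ with probability at most $\delta$. Then the probability that the trial is dismissed with a nominee of gap above $a$ is at most $\chi(\delta)$.

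**(b)** Suppose that a candidate $z_k$ in $\mathrm{Select}(\{z_j\},M,a)$ has gap at most $a$. Suppose also that the calls to Gap for $j\le k$ have mean absolute error at most $\delta a$. Then the output has gap at most $3a$ with probability at least $1-2\delta$.

We apply this lemma first to the batch size and then to $K$.

**Lemma 6** (Proof in Appendix D.2). Let $\theta>AR(n)$ and $(y,z)=\mathrm{Sweep}(x,K_*,S,\theta)$. With probability at least $1-0.0045$,
$$
F(x)-F(y)\ge2\theta S\qquad\text{or}\qquad\mathcal G(z)\le3A\theta .
$$

**Lemma 7** (Proof in Appendix D.3). Let $\theta>AR(n)$. The output of $\mathrm{Search}(n,\theta)$ has gap at most $9A\theta$ with probability at least $15/16$.

The cost is bounded on every sample path.

**Lemma 8** (Proof in Appendix D.4). Algorithm 1 computes $\bar x_n$ with work at most $200n$.

We can now state the main result.

**Theorem 9** (Proof in Appendix D.5). Let Assumption 1 hold and put $C:=300A^2$. For each option, each price $b$ and each power of four $n\ge B_0$, TFCG computes $\bar x_n$ with at most $200n$ gradient calls and $200n/b$ LMO calls, and
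$$
\mathbb E\,\mathcal G(\bar x_n)\le C\,R(n).
$$

**Remark 10.** Neither the algorithm nor the theorem involves a norm. Bounds on the moduli in any geometry can therefore be inserted afterwards. The theorem needs no moment of order above one, and $h$ may have unbounded subgradients.

### 5.3 Analysis for TFCG+

For $\epsilon>0$, define
$$
\Lambda:=1+\frac\Delta\epsilon,\qquad
P:=1+\Big(\frac{LD^{1+\nu}}\epsilon\Big)^{1/\nu},\qquad
Q:=1+\Big(\frac{\sigma D}\epsilon\Big)^{p/(p-1)},\qquad
U:=\frac{\bar LD^2}\epsilon .
$$
Up to constants, a tuned method would use total length $\Lambda$, step size $1/P$ and batch size $Q$. Below, a term that contains an infinite constant is omitted from the minimum.

**Theorem 11** (Proof in Appendix E.1). Let Assumptions 1 and 2 hold. TFCG+ makes at most $1100n$ gradient calls and $1100m$ LMO calls. Its output satisfies $\mathbb E\,\mathcal G(\hat x)\le12C\epsilon$ for every $\epsilon>0$ such that
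$$
m\ge\Lambda P\qquad\text{and}\qquad
n\ge\min\big\{\Lambda PQ,\ \ Q+\Lambda UQ^{1/q},\ \ N+\Lambda UN^{1/q}\big\}.
$$

The following special case contains all three settings of Yuan (2026).

**Corollary 12** (Proof in Appendix E.2). Let $\nu=1$, $p=q=2$ and $0<\epsilon\le\min\{\Delta,LD^2\}$. There is an absolute constant $C'$ such that $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ whenever $n\ge m\ge C'L\Delta D^2/\epsilon^2$ and
$$
n\ge C'\min\Big\{\frac{L\Delta\sigma^2D^4}{\epsilon^4},\ \ \frac{\sigma^2D^2}{\epsilon^2}+\frac{\bar L\Delta\sigma D^3}{\epsilon^3},\ \ N+\frac{\sqrt N\,\bar L\Delta D^2}{\epsilon^2}\Big\}.
$$

**Remark 13.** (i) At $\sigma=0$ the complexity is $O(L\Delta D^2\epsilon^{-2})$, with no logarithm, although the method does not know that the gradients are exact. (ii) If only gradient calls matter, take $m=n$. (iii) Since $\sigma\le G$, the first term matches the lower bound of Buzaglo and Kornowski (2026) in every parameter, in the range where that bound applies. (iv) The other two terms are the tuned SPIDER Frank–Wolfe bounds. We do not prove matching lower bounds for them on compact sets.

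### 5.4 Necessity of the Budget Ratio

One might hope to dispense with $b$ and still obtain both counts of Corollary 12. Call a randomized method *input-free* if it receives only $x_0$ and the oracles, and always holds a point in the convex hull of $x_0$ and the LMO answers so far. Consider instances on a standard simplex of any dimension, with $h=0$, a $1$-smooth $f$, initial gap at most $1$, and variance at most $\sigma^2$.

**Proposition 14** (Proof in Appendix F). Let $\bar n(\sigma,\epsilon)$ and $\bar m(\epsilon)$ be any functions with positive integer values. No input-free method has the following property for all such instances and all $\epsilon>0$: with probability at least $3/4$, it holds a point of gap at most $\epsilon$ at some moment when it has made at most $\bar n(\sigma,\epsilon)$ gradient calls and at most $\bar m(\epsilon)$ LMO calls.

## 6 Conclusions

Over a compact set, the tuned bounds for mini-batch and variance-reduced conditional gradient methods can be attained without knowing the smoothness, the noise or the initial gap. The loss is an absolute constant in the accuracy, together with the replacement of $\Delta$ by $\Delta+\epsilon$.

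This is a result about complexity. The constant is very large and has not been optimized, the method has nested loops, and we report no experiments. We leave open whether a single-loop rule such as ALFCG can satisfy the same inequality.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Attia, T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.
- G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.
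- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- K.-H. Giang-Tran, S. Shafiee, N. Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512, 2026.
- M. Ito, Z. Lu, C. He. A parameter-free conditional gradient method for composite minimization under Hölder condition. *JMLR*, 2023.
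- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
- W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2026.
- W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- A. Khaled, C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
- S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
- K. Levy, A. Kavis, V. Cevher. STORM+: fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.
- N. Marumo, A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
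- C. Paquette, K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 2020.
- Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.
- S. Reddi, S. Sra, B. Póczos, A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. Allerton, 2016.
- G. Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic composite nonconvex optimization. arXiv:2603.06369, 2026.
- A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. ICML, 2019.
- M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank-Wolfe. AISTATS, 2020.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.

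# Appendix

Appendix A compares bounds, and Appendix B states two probabilistic lemmas. Appendices C to F contain the proofs for Sections 5.1 to 5.4.

## A Comparison of Conditional Gradient Methods

The table assumes $\nu=1$ and $p=q=2$, and it shows only the dependence on $\epsilon$, $\sigma$ and $N$. The hidden dependence on $L$, $\bar L$, $\Delta$ and $D$ is that of Corollary 12 for TFCG+.

| Setting | Method | Constants used | Gradient calls | LMO calls |
|---|---|---|---|---|
| Smooth $f$ | Reddi et al. (2016) | tuned | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| | ALFCG-MVR1 | $\sigma$ | $\tilde O(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ | same order |
| | TFCG+ | none | $O(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Smooth samples | Yurtsever et al. (2019) | tuned | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| | ALFCG-MVR2 (assumes bounded estimator error) | $\sigma$ | $\tilde O((\sigma+\sigma^2)\epsilon^{-3}+\epsilon^{-2})$ | same order |
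| | TFCG+ | none | $O(\sigma\epsilon^{-3}+(1+\sigma^2)\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Finite sum | Yurtsever et al. (2019) | tuned | $O(N+\sqrt N\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| | ALFCG-FS | none | $O(N+c_N\sqrt N\epsilon^{-2})$ | $O(c_N\epsilon^{-2})$ |
| | TFCG+ | none | $O(N+\sqrt N\epsilon^{-2})$ | $O(\epsilon^{-2})$ |

Here $c_N$ is a power of $(1+\rho D)^{\sqrt N}$. The entries for TFCG+ are budgets that suffice for accuracy $\epsilon$.

## B Supporting Lemmas

The first lemma is a standard inequality of von Bahr–Esseen type. This form is Lemma 1 of Jiang (2026).

**Lemma 15.** If $d_1,\dots,d_B$ are martingale differences in $\mathbb R^d$ and $r\in[1,2]$, then $\mathbb E\|\sum_kd_k\|^r\le2^r\sum_k\mathbb E\|d_k\|^r$.

**Lemma 16.** Let $Z_1,Z_2,\dots$ be adapted $\{0,1\}$-valued variables with $p_i:=\Pr(Z_i=1\mid\text{past})\le\delta\le1/2$. Put $Z^*:=\sup_{k\ge1}\frac1k\sum_{i\le k}Z_i$. Then $\mathbb E\min\{1,2Z^*\}\le\chi(\delta)$.

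*Proof.* If $Z_i=1$, set $Y_i=1$. Otherwise use an extra coin to set $Y_i=1$ with probability $(\delta-p_i)/(1-p_i)$, and $Y_i=0$ with the remaining probability. Then $Y_i\ge Z_i$. Each $Y_i$ equals $1$ with conditional probability exactly $\delta$, so the $Y_i$ are i.i.d.

The running averages of i.i.d. variables form a reversed martingale. Doob's inequality therefore gives $\Pr(Z^*>\alpha)\le\delta/\alpha$. Hence
$$
\mathbb E\min\{1,2Z^*\}\le\int_0^1\min\{1,2\delta/t\}\,dt=\chi(\delta).\qquad\blacksquare
$$

## C Proofs for Section 5.1

### C.1 Proof of Lemma 3

**Monotonicity.** The set $\mathcal X-\mathcal X$ is convex and contains $0$, so the sets $r(\mathcal X-\mathcal X)$ increase with $r$. To see that $\psi$ is nondecreasing in $B$, append pairs with $w_k=w_k'$.

**Scaling of $\omega$ and $\psi$.** Divide the segment between two $kr$-close points into $k$ equal parts. Consecutive division points lie in $\mathcal X$ and are $r$-close. The triangle inequality gives the bound on $\omega$. For $\psi$, divide every pair in this way. The sum then splits into $k$ sums, each admissible for $\psi(B,r)$.

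**Scaling of $\phi$.** Splitting $kB$ terms into $k$ groups gives $\phi(kB)\le\phi(B)$. By Jensen's inequality, adding independent mean-zero terms cannot decrease the expected seminorm of a sum. Hence $B\phi(B)\le kB\phi(kB)$.

**Scaling of $R$.** If $K_*\le n/4$, the pair $(B_*,K_*)$ is feasible for $n/4$. Only the first term of (5) changes, and it grows by a factor of $4$. If $K_*=n$, use $K=n/4$ and $B=\min\{B_*,n/4\}$. The first term is unchanged. By the inequalities above, each term of $\mathcal E$ grows by a factor of at most $4$. $\blacksquare$

### C.2 Proof of Lemma 4

**Tracker error.** By (3), between resets the error $u_k-\nabla f(w_k)$ has increments $\zeta(w_k;\xi_k)-\zeta(w_{k-1};\xi_k)$. Suppose that consecutive points are $r$-close and that $w_k$ is fixed before $\xi_k$ is drawn. Then
$$
\mathbb E|u_k-\nabla f(w_k)|_{\mathcal X}\le
\begin{cases}\phi(B)+\psi(B,r)&\text{in VR, for }k\le B,\\ \psi(N,r)&\text{in FS, for all }k.\end{cases}\tag{6}
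$$
In an epoch these conditions hold with $r=1/K$, because $w_{ts+1},\dots,w_{ts+s}$ are determined once $u_{ts}$ is known.

**Part (a).** Put $\eta=s/K\le1$ and $e_t=|u_{ts}-\nabla f(w_{ts})|_{\mathcal X}$. Fix $t$ and write $w=w_{ts}$ and $w^+=w_{(t+1)s}$. Let $v^*$ attain the maximum in $\mathcal G(w)$. The optimality of $v_t$ gives
$$
\langle\nabla f(w),v_t-v^*\rangle+h(v_t)-h(v^*)\le\langle\nabla f(w)-u_{ts},v_t-v^*\rangle\le e_t .
$$
Integrating $\nabla f$ along the step and using the convexity of $h$, we obtain
$$
F(w^+)-F(w)\le\eta\big[\langle\nabla f(w),v_t-w\rangle+h(v_t)-h(w)+\omega(\eta)\big]\le\eta\big[-\mathcal G(w)+e_t+\omega(\eta)\big].
$$
Sum over $t$ and divide by $\tau$. This gives the inequality with $W=\omega(\eta)+\frac sB\sum_te_t$.

In MB there is one step, with $\eta=B/K$ and $\mathbb Ee_0\le\phi(B)$. In VR and FS we have $\eta=b/K$, and (6) applies. In all cases $\mathbb EW\le\mathcal E(B,K)$. Finally, $y-x=\sum_t\eta(v_t-w_{ts})$ lies in $\tau(\mathcal X-\mathcal X)$ by convexity.

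**Part (b).** We have $f(x)-f(y)=\int_0^1\langle\nabla f(x+t(y-x)),x-y\rangle\,dt$. For $t\in[k/M,(k+1)/M]$, the point $x+t(y-x)$ is $\lambda/M$-close to $w_k$. So the left Riemann sum differs from the integral by at most $\lambda\,\omega(\lambda/M)$.

Replacing $\nabla f(w_k)$ by $g_k$ adds an error of at most $\lambda|\frac1M\sum_k(g_k-\nabla f(w_k))|_{\mathcal X}$. Its mean is at most $\lambda\phi(M)$ in MB and VR. In FS it is at most $\lambda\psi(N,\lambda/M)$, by (6).

**Part (c).** The first claim follows from (2). For the second, in MB and VR we have $\phi(B)\le\phi(B_*)\le R(n)$ by Lemma 3. $\blacksquare$

## D Proofs for Section 5.2

### D.1 Proof of Lemma 5

**Part (a).** Let $Z_i$ indicate that move $i$ is made, is rejected, and has a witness of gap above $a$. Suppose the trial is dismissed after $k$ moves. Then more than $k/2$ of them were rejected. Given all the moves, the nominee has gap above $a$ with probability at most
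$$
\min\Big\{1,\frac2k\sum_{i\le k}Z_i\Big\}\le\min\{1,2Z^*\}.
$$
Now apply Lemma 16.

**Part (b).** For $j\le k$, Markov's inequality shows that one estimate errs by more than $a$ with probability at most $\delta$. The median errs by more than $a$ only if $j+1$ of the independent estimates do. This has probability at most $\binom{2j+1}{j+1}\delta^{j+1}\le4^j\delta^{j+1}$. The sum over $j\ge0$ is at most $2\delta$.

Suppose that no median with $j\le k$ errs by more than $a$. Then $z_k$ passes the check, so the returned index is at most $k$. The returned point therefore has gap at most $2a+a$. $\blacksquare$

### D.2 Proof of Lemma 6

Write $B_*=K_*4^{-i_*}$ and $\mathcal E_*=\mathcal E(B_*,K_*)$. Then $\mathcal E_*\le\theta/A$.

**Total length.** In any sweep, the accepted epochs have total length at most $S$. By (4), all its epochs together have length at most
$$
2S+\sum_{i\ge0}4^{-i}\le4S.\tag{7}
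$$

**Accuracy of the tests.** Consider a round $i\le i_*$. Each epoch has length $\tau=4^{-i}$, the test size $B=\tau K_*$ is a multiple of $B_*$, and $\tau/B=1/K_*$. By Lemmas 3 and 4(a,b), the conditional mean absolute error of its test is at most $\tau\mathcal E_*$.

Whether an epoch is run, and in which round, is decided before it starts. By (7), the sum of the absolute test errors in rounds $0,\dots,i_*$ therefore has mean at most $4S\theta/A$. It is at most $\theta S$ except with probability $4/A$.

On this event, suppose that $\ell$ reaches $0$ in one of these rounds. The accepted tests then sum to at least $3\theta S$, so $F(x)-F(y)\ge2\theta S$. If $\ell$ does not reach $0$ in these rounds, then round $i_*$ is run, since $B_*\ge B_0$, and its trial is dismissed.

**The nominee of round $i_*$.** Consider an epoch of this round, and let $e$ be the absolute error of its test. If the epoch is rejected, it decreased $F$ by less than $3\theta\tau+e$. Lemma 4(a) then gives $\bar{\mathcal G}\le3\theta+e/\tau+W$.

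The index of its witness $z'$ is independent of the path and of the test. Hence, given the past,
$$
\mathbb E\big[\mathcal G(z')\mathbf 1_{\text{rejected}}\big]=\mathbb E\big[\bar{\mathcal G}\,\mathbf 1_{\text{rejected}}\big]\le3\theta+2\mathcal E_*\le4\theta .
$$
By Markov's inequality, Lemma 5(a) applies with $a=A\theta$ and $\delta=4/A$. So round $i_*$ is dismissed with $\mathcal G(z_{i_*})>A\theta$ with probability at most $\chi(4/A)$.

**Selection.** For $i\le i_*$, Select uses batches that are multiples of $B_*$. By Lemma 4(c), their mean errors are at most $\theta/A=A^{-2}\cdot A\theta$. If $\mathcal G(z_{i_*})\le A\theta$, Lemma 5(b) gives $\mathcal G(z)\le3A\theta$ except with probability $2/A^2$.

The total failure probability is at most
$$
\frac4A+\chi\Big(\frac4A\Big)+\frac2{A^2}=2^{-12}+2^{-11}(1+11\ln2)+2^{-27}<0.0045.\qquad\blacksquare
$$

### D.3 Proof of Lemma 7

Write $K_*=n4^{-j_*}$. Since $R(n)<\theta/A$, we have
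$$
\mathcal E_*\le\theta/A\qquad\text{and}\qquad\Delta/\theta\le4^{j_*}/A.\tag{8}
$$
We first run the levels $j\ge j_*$ with no limit on the charge. The actual search agrees with this process until the limit takes effect.

**Accuracy of the tests.** Apply Lemma 4(b) with $\lambda=1$ and $M=n/S$, and then Lemma 3. In MB and VR, the test of a sweep has conditional mean absolute error at most
$$
\omega(S/n)+\phi(n/S)\le S\,[\omega(1/n)+\phi(n)]\le S\mathcal E_*\le S\theta/A.\tag{9}
$$
The middle step uses $B_*\le K_*\le n$. In FS the same bound follows from $\psi(N,S/n)\le S\psi(N,1/K_*)$. Bound (9) holds whatever endpoint the sweep returns.

**Number of sweeps at one level.** Let $T$ be the number of sweeps at level $j$, and put $T_t=\min\{T,t\}$. Let $a_t$ count the acceptances among the first $T_t$ sweeps, and let $e_k$ be the absolute error of the $k$th test.

The trial starts at $x_0$, so the true decreases of its accepted sweeps telescope to at most $\Delta$. Therefore
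$$
a_t\,\theta S\le\Delta+\sum_{k\le T_t}e_k .
$$
The event $\{k\le T\}$ is decided before sweep $k$. By (9), the last sum has mean at most $(S\theta/A)\,\mathbb ET_t$. Together with (4), this gives
$$
\mathbb ET_t\le1+\frac{2\Delta}{\theta S}+\frac2A\,\mathbb ET_t .
$$
Rearrange, use $2/A\le1/2$, and let $t\to\infty$. We obtain
$$
\mathbb E[T-1]\le\frac4A+\frac{4\Delta}{\theta S}.\tag{10}
$$
In particular, each of these trials is almost surely dismissed.

**Total charge.** The first sweeps of the levels are charged less than $\sum_{j\ge0}n2^{-j}=2n$ in total. By (8) and (10), the other sweeps at levels $j\ge j_*$ have expected charge at most
$$
\frac{4n}A\sum_{j\ge j_*}\big(2^{-j}+4^{j_*-j}\big)\le\frac{14n}A .
$$
This charge exceeds $n$ with probability at most $14/A$. Otherwise the actual search completes level $j_*$.

**The nominee of level $j_*$.** If a sweep decreases $F$ by at least $2\theta S$, it is rejected only when its test errs by more than $\theta S$. By (9), this has probability at most $1/A$. By Lemma 6, a sweep at level $j_*$ is therefore rejected with a witness of gap above $3A\theta$ with conditional probability at most $0.0045+1/A\le1/200$. Lemma 5(a) gives $\mathcal G(z_{j_*})\le3A\theta$ except with probability $\chi(1/200)<0.057$.

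**Selection.** For $j\le j_*$, the batch size $n4^{-j}$ is a multiple of $K_*$, and hence of $B_*$. Suppose that $z_{j_*}$ is available and has gap at most $3A\theta$. By Lemmas 4(c) and 5(b), the output then has gap at most $9A\theta$ except with probability $2/A^2$.

The total failure probability is less than $14/A+0.057+2/A^2<1/16$. $\blacksquare$

### D.4 Proof of Lemma 8

Every batch or test size $B$ satisfies $B\ge b$, and in FS also $B\ge N$. A tracker over $B$ points uses at most $2B$ gradient calls for differences. It uses at most $2B$ more for its start and resets, since $N\lceil B/N\rceil\le2B$. An epoch makes at most $B/b$ LMO calls. So Epoch, Test and Gap of size $B$ have work at most $5B$, $4B$ and $2B$, respectively.

A call to $\mathrm{Select}(\cdot,M,\cdot)$ has work at most $2M\sum_j(2j+1)4^{-j}\le5M$. By (7), a sweep has work at most $9\cdot4SK+5K\le41SK$. With its test, it has work at most $45SK$, which is $45$ times its charge.

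A search thus has work at most $135n+5n$, and a stage has work at most $146n$. The initial epoch has work at most $5B_0$. The total is at most $\frac43\cdot146n\le200n$. $\blacksquare$

### D.5 Proof of Theorem 9

The oracle counts follow from Lemma 8. We prove the gap bound by induction on the stage. For $n=B_0$, Lemma 4(a) with $\tau=1$ gives
$$
\mathbb E\,\mathcal G(\bar x_{B_0})\le\Delta+\mathcal E(B_0,B_0)=R(B_0).
$$

Let $n\ge4B_0$. We may assume that $R:=R(n)$ is finite. Put $\gamma=\mathcal G(\bar x_{n/4})$, $e=|\hat\gamma-\gamma|$ and $\mu=\min\{\gamma,\mathcal G(z)\}$. Lemma 4(c) gives $\mathbb Ee\le R$. Condition on the history through step S1, and distinguish two cases.

- If $\hat\gamma\le144A^2R$, then $\mu\le\gamma\le144A^2R+e$.
- Otherwise $\theta=\hat\gamma/(144A)>AR$. By Lemma 7, $\mathcal G(z)\le9A\theta=\hat\gamma/16$ with probability at least $15/16$. Since $\mu\le\gamma$ always, the conditional mean of $\mu$ is at most $\hat\gamma/16+\gamma/16\le\gamma/8+e$.

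Hence $\mathbb E\mu\le\mathbb E\gamma/8+(144A^2+1)R$.

In step S3, $\mathcal G(\bar x_n)$ exceeds $\mu$ by at most the sum of two estimation errors. This sum has mean at most $2R$. The induction hypothesis and Lemma 3 give $\mathbb E\gamma\le CR(n/4)\le4CR$. Therefore
$$
\mathbb E\,\mathcal G(\bar x_n)\le\big(C/2+144A^2+3\big)R\le CR.\qquad\blacksquare
$$

## E Proofs for Section 5.3

### E.1 Proof of Theorem 11

**Work.** Step S1 has work at most $600n$. An anchored gradient costs two calls, so step S2 has work at most $401n$. Step S3 has work at most $8n$. The total is below $1100n$, which gives both counts.

**Moduli.** Assumption 2, Lemma 15 and Jensen's inequality give
$$
\omega(r)\le LD^{1+\nu}r^\nu,\qquad\phi(B)\le2\sigma DB^{-(p-1)/p},\qquad\psi(B,r)\le2\epsilon\,U\,rB^{1/q}.\tag{11}
$$
In particular, $\omega(1/P)\le\epsilon$. Also $\phi(B)\le2\epsilon$ for $B\ge Q$, and $\phi(B)\le4\epsilon$ for $B\ge Q/4$.

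The hypothesis on $n$ implies $n\ge Q$ or $n\ge N$. In either case,
$$
\mathbb E|\bar g(x)-\nabla f(x)|_{\mathcal X}\le2\epsilon\qquad\text{for all }x\in\mathcal X.\tag{12}
$$
By (2), $\mathcal G(\hat x)$ exceeds the gap of any candidate by at most the sum of the (at most four) estimation errors in step S3. This sum has mean at most $8\epsilon$. It therefore suffices to find one candidate with expected gap at most $(11C+2)\epsilon$.

**Choice of $K$.** Let $K$ be the least power of four with $K\ge n/\Lambda$. Since $\Lambda\ge1$ and $n/\Lambda=bm/\Lambda\ge bP\ge1$, we have $bP\le K\le n$ and $K<4n/\Lambda$. Hence
$$
\Delta K/n\le4\epsilon\qquad\text{and}\qquad\omega(b/K)\le\epsilon.\tag{13}
$$

**Case 1: $n\ge\Lambda PQ$.** Then $K/P\ge\max\{b,Q\}$. Let $B$ be the largest power of four with $B\le K/P$. Then $b\le B\le K$ and $B>Q/4$. For option MB, (11) and (13) give $R(n)\le4\epsilon+4\epsilon+\epsilon$, and Theorem 9 applies.

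Now suppose that Case 1 fails. Then $Q>b$, since $n=bm\ge b\Lambda P$. By hypothesis, there is a finite $H\in\{Q,N\}$ with $n\ge H+\Lambda UH^{1/q}$. Thus $K\ge UH^{1/q}$, and (11) gives
$$
\psi(B,1/K)\le2\epsilon\qquad\text{for all }B\le H.\tag{14}
$$

**Case 2: $H=Q\le K$.** Let $B$ be the largest power of four with $B\le Q$. Then $b\le B\le K$ and $B>Q/4$. For option VR we get $R(n)\le4\epsilon+4\epsilon+\epsilon+2\epsilon=11\epsilon$, and Theorem 9 applies.

**Case 3: $H=N\le K$.** Option FS is run, and its $B_0$ is at most $K$. The pair $(B_0,K)$ gives $R(n)\le4\epsilon+\epsilon+2\epsilon$, and Theorem 9 applies.

**Case 4: $H>K$.** We use the anchored run. Condition on $g_0$ and put $c=g_0-\nabla f(x_0)$. The anchored oracle is unbiased for the gradient of $\tilde f=f+\langle c,\cdot\rangle$, and its noise is $\zeta(x;\xi)-\zeta(x_0;\xi)$.

The problem with $\tilde f$ in place of $f$ has the same $\omega$ and $\psi$. Its initial gap is at most $\Delta+|c|_{\mathcal X}$. By (2), its Frank–Wolfe gap differs from $\mathcal G$ by at most $|c|_{\mathcal X}$. Every point is $1$-close to $x_0$, so Lemma 3 and (14) bound its noise modulus by
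$$
\tilde\phi(K)\le\psi(K,1)/K\le\psi(K,1/K)\le2\epsilon .
$$
Apply Theorem 9 to this problem, and bound its benchmark using the pair $(K,K)$. Averaging over $g_0$ and using (12), (13) and (14), we obtain
$$
\mathbb E\,\mathcal G(\bar x_n)\le C(4\epsilon+2\epsilon+\epsilon+2\epsilon)+(C+1)\,\mathbb E|c|_{\mathcal X}\le(11C+2)\epsilon.\qquad\blacksquare
$$

### E.2 Proof of Corollary 12

Apply Theorem 11 with $\epsilon'=\epsilon/(12C)$. Then $\Lambda\le2\Delta/\epsilon'$ and $P\le2LD^2/\epsilon'$. For a large enough absolute constant $C'$, this gives $n\ge m\ge2\Lambda P$.

If $\sigma D\le\epsilon'$, then $Q\le2$ and $n\ge\Lambda PQ$. Otherwise $Q\le2(\sigma D/\epsilon')^2$. Each of the three terms in Theorem 11 is then at most an absolute constant times the corresponding term in the corollary. $\blacksquare$

## F Proof for Section 5.4

We prove Proposition 14 by combining the sparsity argument of Jaggi (2013) with noise that is rarely observed. Suppose that a method has the stated property. Put
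$$
m=\bar m(1/2),\qquad n=\bar n\big(0,1/(m+2)\big),\qquad d=8m+2 .
$$
Let $\mathcal X$ be the standard simplex in $\mathbb R^d$, with vertices $\mathbf e_1,\dots,\mathbf e_d$, and let $x_0=\mathbf e_1$. The LMO returns a vertex and breaks ties by a fixed rule.

**A noiseless instance.** Let $f(x)=\frac12\|x\|^2$, with exact gradients. After at most $m$ LMO calls, the held point has at most $m+1<d$ nonzero coordinates. Its gap is then $\|x\|^2\ge1/(m+1)>1/(m+2)$. So with probability at least $3/4$, the method makes its $(m+1)$st LMO call after at most $n$ gradient calls.

By averaging, there is an index $i\ne1$ such that $\mathbf e_i$ is among the first $m$ LMO answers with probability at most $m/(d-1)\le1/8$.

**A noisy instance.** Let $\xi$ be a Bernoulli variable with mean $\pi=1/(8n)$, and put
$$
f(x;\xi)=\Big(1-\frac\xi\pi\Big)\frac{\|x\|^2}2-\frac\xi\pi\,\langle\mathbf e_i,x\rangle .
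$$
Then $f(x)=-\langle\mathbf e_i,x\rangle$. The initial gap is $1$, the variance is bounded on $\mathcal X$, and $\mathcal G(x)=1-\langle\mathbf e_i,x\rangle$.

**Coupling.** Run the method on both instances with the same internal randomness. The first $n$ gradient calls involve at most $n$ samples. With probability at least $7/8$, all of these samples are zero, and the two oracles give the same answers to these calls.

Hence, with probability at least $\frac34-\frac18-\frac18=\frac12$, the two runs agree up to the $(m+1)$st LMO call and none of the first $m$ answers is $\mathbf e_i$. On this event, every point held in the noisy run after at most $m$ LMO calls has gap $1$. This contradicts the assumed success probability of $3/4$ at $\epsilon=1/2$. $\blacksquare$
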